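# Aggregate Suppression Revisited: Counterexamples to the AS-SIMPLE Guarantee and Two Restricted Replacements

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A keyword-search interface can reveal COUNT and SUM aggregates of the corpus behind it. Zhang, Zhang and Das (SIGMOD 2012) proposed the document-hiding algorithm AS-SIMPLE as a defense. Their main theorem, stated without proof, asserts a suppression guarantee for every corpus. We show that this theorem is false as stated, so it has no proof at full strength. We give two short counterexamples, one reading the adversary's "confidence" as posterior probability and the other reading it as coverage.

We then prove two restricted replacements by elementary collision arguments. Both assume an integer obfuscation factor, a uniform prior on the possible corpus sizes, a query pool without overflow, and our formalization of the adversary. The first concerns the unchanged algorithm over random regular corpora whose aggregated values are independent of their keywords. The second changes one step of the algorithm and covers random samples of any bounded-degree document collection.

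**Categories and Subject Descriptors:** H.2.7 [Database Administration]

**General Terms:** Algorithms, Security, Theory

**Keywords:** search engines, aggregate suppression, birthday bound

## 1. INTRODUCTION

**Aggregate Suppression:** Random keyword queries suffice to estimate the size of a search engine's corpus [2, 3]. AS-SIMPLE [1] tries to prevent this by withholding documents, so that all sizes between consecutive powers of a factor γ look alike. Theorem 4.1 of [1], which we call *the Claim*, says that it resists a class of sampling adversaries, SIMPLE-ADV, for √(n/(dk)) queries. Here n is the corpus size, k is the maximum answer length, and d bounds the number of queries in the adversary's pool that return any one document.

**Technical Challenge:** The intuition offered in [1] is a birthday argument. Corpora of different sizes should look the same until a random query meets a document that was seen before. However, a SIMPLE-ADV adversary revisits documents deliberately, in order to measure their degrees. On each revisit AS-SIMPLE tosses a coin whose bias is proportional to n. On some corpora nothing conceals that coin.

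**Outline of Technical Results:** Our goal was a simple proof of the Claim. Since the Claim is false, we refute it and prove weaker statements in its place. Throughout, γ ≥ 2 is an integer.

**Summary of Contributions:**

- We refute the Claim for COUNT(\*) at every confidence level δ ∈ (0,1). Theorem 1 treats posterior confidence and needs k ≥ γ², which includes the defaults γ = 2, k = 5 of [1]. Theorem 2 treats coverage, for every k and without a prior.
- We prove a guarantee for the unchanged algorithm with the claimed query budget and 50% bound (Theorem 3). It needs the random regular corpora of Section 5. At that budget it is informative when k is large and d is much larger than k.
- We prove a guarantee for a variant that trims answers at random, when the corpus is a random sample of a fixed collection (Theorem 4). It reaches the claimed budget when the pool is at least as large as the collection.

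Both guarantees assume a uniform prior on the possible sizes, no overflow in the pool, and the adversary of Section 3.2. Both modify the claimed interval width.

Sections 2 and 3 fix the model. Section 4 gives the attacks, and Sections 5 and 6 give the guarantees. Section 7 discusses related work and Section 8 concludes.

## 2. PRELIMINARIES

### 2.1 System Model

A corpus Θ contains n documents. The undefended engine answers a query with its k highest-ranked matches. A query with more than k matches *overflows*. As in [1, §2.1], a repeated query receives its earlier answer. Neither attack relies on this convention.

The adversary holds a pool Ω of queries. The pool is *admissible with degree d* if the undefended engine returns each document for at least one and at most d pool queries.

An aggregate is a sum q_A = Σ_{X∈Θ} f(X), where f(X) is the *measure* of document X. This covers COUNT and SUM, with or without a selection condition. For COUNT(\*), f = 1.

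### 2.2 Algorithm AS-SIMPLE

Let L be the power of γ with L ≤ n < γL. Put N = γL and μ = n/L. Initially no document is marked, and during the privacy game only the adversary issues queries. Algorithm 1 of [1] processes a query q as follows.

> **AS-SIMPLE**
>
> 1. Let M(q) be the γk highest-ranked matches of q, or all matches if there are fewer.
> 2. Each marked document of M(q) survives independently with probability μ/γ = n/N. Each unmarked document of M(q) survives and becomes marked.
> 3. Return the highest-ranked survivors, up to a quota of min(k, |M(q)|/μ).

The rounding of the quota is unspecified in [1]. Our results hold whether it is rounded up or rounded down.

## 3. PROBLEM DEFINITION

### 3.1 Objective of Aggregate Suppression

In the game of [1], the adversary issues at most c queries. It wins if it has confidence greater than δ that q_A lies in some interval of length ε. A defense has an *(ε, δ, c, p)-guarantee* if no adversary wins with probability above p.

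"Confidence" is not defined in [1], so we consider both standard meanings.

- **Posterior confidence.** The corpus is drawn from a known prior. The adversary wins if, given its observations, some interval of length ε contains q_A with probability greater than δ. Probabilities include the draw of the corpus.
- **Coverage.** The adversary reports an interval that contains q_A with probability greater than δ on every corpus for which its pool is admissible. It wins if the reported interval is correct and has length at most ε.

Our positive results use posterior confidence.

### 3.2 Model of Adversaries

A SIMPLE-ADV adversary [1, §3.3] draws uniformly random queries from its pool. Its estimate uses three inputs: the answer sizes, the measures of the retrieved documents, and the number of other queries returning each retrieved document. We formalize this with two moves, each costing one query.

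- **Sample.** Issue a uniformly random pool query. The returned documents become *retrieved*. The adversary sees a list of them in random order, giving each one's measure and number of matching pool queries.
- **Probe.** Choose a retrieved document X and an index i. The i-th pool query matching X, in a fixed order of the pool, is issued. The adversary sees which retrieved documents it returns.

Moves may be adaptive. The *view* V consists of these observations, the queries issued, and the adversary's random choices. Document contents are not otherwise used, in keeping with [1, §5.3]. Our attacks use only the three inputs above, so they do not depend on the details of this formalization.

### 3.3 Problem Statement

**The Claim** ([1, Theorem 4.1]). *For every corpus, every COUNT or SUM aggregate and every δ ∈ [0,1], AS-SIMPLE has an (ε, δ, c, 1/2)-guarantee against SIMPLE-ADV adversaries with pools of degree d, where*

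ε = γ^j · δ · q_A/n,  c = √(n/(dk)),

*and j is log n / log γ rounded to an integer.*

For COUNT(\*) we have ε ≥ δL under either rounding of j. To refute the Claim, it therefore suffices to win with width δL, using o(√n) queries, with probability tending to one.

## 4. ATTACKS AGAINST AS-SIMPLE

### 4.1 Basic Idea

Suppose two queries match the same documents in the same order. A document returned by the first is within the quota of the second, so Step 3 cannot remove it. Whether the second query returns it depends only on the coin of Step 2, whose bias is n/N.

In this section γ, k and δ ∈ (0,1) are fixed, and implied constants may depend on them.

### 4.2 An Attack Under Posterior Confidence

**Theorem 1.** *Let γ ≥ 2 and k ≥ γ² be integers. For every sufficiently large power L of γ, there are a set U of N = γL documents, a pool and a SIMPLE-ADV adversary such that, for every corpus Θ ⊆ U with L ≤ n < N:*

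1. *the pool is admissible with degree 2, and no pool query overflows;*
2. *using at most 2N^{1/3} queries against AS-SIMPLE, the adversary reports an interval of length δL that contains n with probability 1 − O(N^{−1/3}), uniformly in Θ.*

*Under every prior on these corpora, the adversary wins with probability 1 − O(N^{−1/3}).*

*Proof.* Split U into blocks of γ² documents. Give each block two words that occur in all of its documents and nowhere else. These words form the pool, and all queries rank documents by one fixed order. This gives part 1.

The adversary plays t = ⌊N^{1/3}⌋ rounds. In each round it samples a word. If the answer is nonempty, it picks a returned document X and probes the other word of X. Let p be the fraction of probes that return the picked document, with p = 0 if there are no probes. The adversary reports the interval of length δL centered at Np.

Consider a round that visits a new block and has a nonempty answer. The sample marks all corpus documents of the block, and X lies within its quota. The probe has the same matches, order and quota. Deleting other documents can only improve the position of X. Hence the probe returns X exactly when X survives Step 2, which has probability n/N.

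Call a block *large* if it holds at least γ corpus documents. A first visit to a large block has a nonempty answer, because μ < γ. The average block holds nγ²/N ≥ γ corpus documents. So the fraction α of large blocks satisfies γ ≤ αγ² + (γ − 1), which gives α ≥ γ^{−2}.

Some block is visited in two rounds with probability at most t²γ²/N. By Chebyshev's inequality, fewer than t/(2γ²) rounds visit large blocks with probability O(1/t). Condition on any sequence of samples that avoids both events. Then p is an average of at least t/(2γ²) independent bits of mean n/N. By Chebyshev's inequality again, |p − n/N| ≤ δ/(2γ) except with probability O(1/t). Since Nδ/(2γ) = δL/2, part 2 follows.

Under any prior, the posterior mass outside the reported interval therefore has expectation O(N^{−1/3}). By Markov's inequality, it is below 1 − δ except with probability O(N^{−1/3}). ∎

The theorem includes corpora sampled at random from a larger one, the setting used in [1] to motivate AS-SIMPLE. By averaging, the winning probability is also at least this large on some fixed corpus.

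### 4.3 An Attack Under Coverage

The preceding adversary knows that L ≤ n < N. The next one knows only that its pool is admissible.

**Theorem 2.** *Let γ ≥ 2 and k ≥ 1 be integers. For every sufficiently large power L of γ, there are a pool and a SIMPLE-ADV adversary making O(1) queries against AS-SIMPLE such that:*

1. *on every corpus for which the pool is admissible with degree 1, the reported interval contains the corpus size with probability greater than δ;*
2. *on one such corpus, of size L, the interval is correct and has length at most δL with probability 1 − O(1/L).*

*Proof.* Take a pool of m = ⌈L/k⌉ words, and a constant t with (1 − δ/2)^t < 1 − δ. The adversary makes t samples. It reports [(1 − δ/2)km, km] if every answer has k documents, and [0, km] otherwise.

With degree 1, the undefended answers partition the corpus, so n ≤ km. An error is therefore possible only if n < (1 − δ/2)km. In that case, less than a fraction 1 − δ/2 of the undefended answers have k documents. AS-SIMPLE never lengthens an answer, so the error probability is at most (1 − δ/2)^t < 1 − δ. This proves part 1.

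Now take L documents, each containing one pool word, with every word but at most one occurring in exactly k documents. Here μ = 1, so a new pool query returns all its matches. With probability 1 − O(1/L), the samples are distinct and avoid the exceptional word. The adversary then reports the shorter interval. For large L, this interval contains L and has length δkm/2 ≤ δL. ∎

The Claim thus fails under both meanings of confidence.

## 5. AS-SIMPLE OVER BALANCED CORPORA

### 5.1 Basic Idea

If a probed document has a uniformly random rank, it falls within the quota with probability 1/μ. If it is also the only marked match, it is returned with probability

(1/μ) · (μ/γ) = 1/γ,

which does not depend on n. This is the cancellation intended in [1, §4.2]. We now describe corpora on which it occurs.

**Definition 1.** Fix a power L of γ and a divisor a of L with γa ≤ k. Put g = L/a. The pool consists of d consecutive groups of g queries, called *fields*. The *balanced prior* generates a corpus as follows.

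- Draw s uniformly from {a, …, γa − 1}, and create n = gs documents.
- Draw their measures independently from a fixed distribution with finite support.
- Independently for each field, arrange the documents uniformly at random in a g × s array. Row j lists the matches of the field's j-th query in rank order.

Every document matches d pool queries, and no pool query overflows. Since μ = s/a, every pool query has quota a.

### 5.2 Performance Analysis

Let ν ≠ 0 and σ² be the mean and variance of the measure of a random document. Put

W = (N − L)|ν|,  ξ = (2N^{3/2}σ²/W²)^{1/3}.

Thus W is the range of the expected aggregate as the size runs from L to N. The error term ξ is zero for COUNT(\*), and is O(N^{−1/6}) whenever σ/|ν| is bounded. The following lemma reduces other aggregates to the corpus size.

**Lemma 1.** *Let n be uniform on the r values L + i(N − L)/r, for 0 ≤ i < r. Suppose that, given n, the aggregate q_A has mean nν and variance at most Nσ². Let E be the event |q_A − nν| > ξW. For an interval I of length ε, let I⁺ be I extended by ξW at each end. Then*

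Pr[E] ≤ ξ/(2√N)  *and*  Pr[nν ∈ I⁺] ≤ ρ := ε/W + 2ξ + 1/r.

*Proof.* If σ = 0, then E has probability zero. Otherwise Chebyshev's inequality gives Pr[E] ≤ Nσ²/(ξW)² = ξ/(2√N). The values of nν are spaced W/r apart, so I⁺ contains at most r(ε/W + 2ξ) + 1 of them. ∎

**Theorem 3.** *Assume the balanced prior with ν ≠ 0, and put r = (γ − 1)a. For δ ∈ (0,1] and c ≥ 1, AS-SIMPLE has an (ε, δ, c, 1/2)-guarantee against the adversaries of Section 3.2, where*

ε = (δ − 1/r − c²k²/N − 3ξ) · W,

*provided that ε ≥ 0.*

*Proof.* **A simulator.** Let V\* be the view produced by the following rules, which do not involve n.

- A sample shows a uniformly random pool query and a list of exactly *a* new documents with independent measures.
- A probe of X in field i shows a uniformly random unissued query of that field. It returns X with probability 1/γ, and returns no other retrieved document.

Unissued queries always exist, since ε ≥ 0 implies c < N/k ≤ g. A probe of X in a field where X was sampled or already probed repeats a known outcome. The simulator repeats it too, and we disregard such moves.

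**The coupling.** Say that a real query *collides* if it matches a marked document other than the one being probed. Fix s, and reveal each row when its query is issued. After t queries without a collision, at most ts documents are marked. In each field, the documents outside the revealed rows are uniformly arranged in the remaining rows.

A sample matches a given document with probability 1/g, so it collides with probability at most ts/g. If it does not collide, it returns *a* new documents, as the simulator does.

In a probe, X occupies a uniformly random cell of the field's unrevealed rows. Independently of its row, the event "X is in the first *a* columns and survives Step 2" has probability (a/s)(μ/γ) = 1/γ. Use this row and this event as the simulator's outcome. They agree with the real outcome unless the row contains another marked document.

Each of the other s − 1 entries of that row is uniform over the documents other than X that lie outside the field's revealed rows. All the excluded documents are marked, so each entry is marked with probability at most ts/n. The probe therefore collides with probability at most (s − 1)ts/n ≤ ts/g.

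From the first collision on, complete the simulation with independent randomness. Then V\* is independent of n. Since s ≤ k and 1/g = γa/N ≤ k/N, summing over the queries gives

Pr[V ≠ V\*] ≤ β := c²k²/(2N).

**The winning probability.** Let A be the set of winning views, and choose a winning interval I(v) for each v ∈ A. With ρ as in Lemma 1, define

φ(v, n) = 1[nν ∈ I(v)⁺] − ρ for v ∈ A,  and φ(v, n) = 0 otherwise.

By independence and Lemma 1, φ(V\*, n) has expectation at most 0. The values of φ lie in an interval of length one, so φ(V, n) has expectation at most β. Hence

δ · Pr[V ∈ A] ≤ Pr[V ∈ A and q_A ∈ I(V)] ≤ ρ · Pr[V ∈ A] + β + Pr[E].

Finally, δ − ρ = 2β + ξ > 0 and Pr[E] ≤ ξ/2. Therefore Pr[V ∈ A] ≤ 1/2. ∎

The budget c = √(N/(dk)) is at least the claimed one for every possible n. At this budget, the term c²k²/N equals k/d.

## 6. AS-RANDOM

### 6.1 Basic Idea

Theorem 3 relies on random ranks to supply the factor 1/μ. The engine can supply this factor itself, by trimming answers at random. No assumption on ranks, regularity, or independence between measures and keywords is then needed.

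### 6.2 Algorithm AS-RANDOM

> **AS-RANDOM**
>
> At start-up, choose a uniformly random subset T ⊆ Θ of size L. Run AS-SIMPLE with Step 3 replaced as follows.
>
> 3′. Keep a survivor that was unmarked before this query if and only if it lies in T. Keep each other survivor independently with probability 1/μ. Return the highest-ranked kept documents, up to k.

For a query that does not overflow, the answer consists of the unmarked matches in T, together with each marked match independently with probability 1/γ.

### 6.3 Performance Analysis

**Theorem 4.** *Let L be a power of the integer γ ≥ 2, and let U be any set of N = γL documents. Suppose each document of U matches at most d pool queries, and each pool query matches at most k documents of U. Draw n uniformly from {L, …, N − 1}, and let Θ be a uniformly random n-subset of U.*

*Take any measure with mean ν ≠ 0 and variance σ² over U, and define W and ξ as in Section 5.2. For δ ∈ (0,1], AS-RANDOM has an (ε, δ, c, 1/2)-guarantee against the adversaries of Section 3.2, where*

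ε = (δ − 1/(N − L) − 3ξ) · W,  c = √(min(|Ω|, N)/(dk)),

*provided that ε ≥ 0.*

*Proof.* Round c down to an integer. Say that a sample *collides* if some document of U matches both it and an earlier query. This event is determined by the view.

Any t queries match at most tk documents of U, and these match at most tkd pool queries. For c ≥ 1, it follows that

Pr[some sample collides] ≤ c(c − 1)kd/(2|Ω|) ≤ 1/2 − 1/(2c) ≤ 1/2 − 1/(2√N).

The final bound also holds for c = 0.

Run the same adversary against an engine that holds only T. This engine returns all unmarked matches, marks them, and returns each previously marked match with probability 1/γ. Call the resulting view V\*. For every n, the set T is a uniformly random L-subset of U. Hence V\* is independent of n.

Use the same randomness in both runs. A sample that does not collide returns exactly its matches in T. A probe reports only on retrieved documents, which lie in T. The runs therefore agree until both draw the same colliding sample. So for every collision-free view v, the events V = v and V\* = v coincide, and the posterior of n given V = v is uniform.

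Given n, the aggregate has mean nν and variance nσ²(N − n)/(N − 1) ≤ Nσ². Apply Lemma 1 with r = N − L, so that ρ = δ − ξ. For a collision-free view v and any interval I of length ε,

Pr[q_A ∈ I | V = v] ≤ δ − ξ + Pr[E | V = v].

Winning without a collision thus requires Pr[E | V] > ξ. This has probability zero if ξ = 0, and at most 1/(2√N) otherwise, by Markov's inequality. Adding the collision probability gives at most 1/2. ∎

The collection of Theorem 1 satisfies the hypotheses of Theorem 4. Under the same prior, AS-SIMPLE is defeated with O(N^{1/3}) queries, while AS-RANDOM withstands a number of order √N.

**Tightness of the Width:** For COUNT(\*) and δ < 1, no defense achieves width δW under the prior of Theorem 3 or Theorem 4. The interval [L, L + δW] contains ⌊δr⌋ + 1 > δr of the r possible sizes, so the adversary wins without any query. The COUNT(\*) width in Theorem 4 is δW − 1, which is within one of optimal.

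To compare with the Claim, replace q_A/n by its mean ν > 0. Then δW is γ − 1 times the claimed width when γ^j = L, and 1 − 1/γ times it when γ^j = N.

**Utility:** Random trimming can discard highly ranked documents. We do not claim that the utility bounds of [1] extend to AS-RANDOM.

## 7. RELATED WORK

**Aggregate Estimation and Suppression:** SIMPLE-ADV abstracts the estimators of [2, 3]. Earlier defenses for structured databases insert dummy tuples [4] or generalize attribute values [5]. The algorithm, the game, the degree cancellation and the birthday intuition studied here all come from [1], which omits its proofs. We know of no published proof or refutation of the Claim. Zhang's dissertation [6] treats the same subject, but we have not examined its full text.

Theorem 1 builds on two observations in [1]. Reissuing a document's words defeats naive document hiding (§1), and heavily overlapping queries defeat AS-SIMPLE (§5.1). The latter attack is placed outside SIMPLE-ADV in [1]. Ours lies inside that class, since it samples uniformly from a pool of degree two that recalls the whole corpus.

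**Collision Arguments:** Our proof techniques are standard. Ron and Tsur [7] analyze collision-based estimation of set sizes. Kanade, Mallmann-Trenn and Verdugo [8] prove lower bounds for estimating graph size by revealing a random graph as it is queried, which is the method of Theorem 3. Comparing two experiments that agree until a bad event is the technique systematized by Bellare and Rogaway [9].

## 8. CONCLUSIONS

The guarantee stated for AS-SIMPLE is false, because trimming by rank can expose a coin whose bias encodes the corpus size. Under uniform size priors and without overflow, short collision arguments give corrected guarantees in two cases: balanced corpora with the original algorithm, and randomly sampled corpora with random trimming. We leave open the treatment of overflowing queries, and whether AS-RANDOM attains the claimed budget for pools much smaller than the corpus.
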